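# Lipschitz stability and bounded variation of elliptic boundary controls without the Legendre–Clebsch condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parametric Neumann boundary control of an elliptic equation is studied in any dimension, for a smooth domain and smooth nonlinearities. The control enters additively, is bounded, and carries an arbitrary continuous convex cost, possibly zero. Thus bang-bang and singular arcs are admitted. Coercivity of the second variation in the boundary $L^2$-norm of the *state* is proved to be necessary and sufficient for stationary *controls* to be locally unique, optimal and Lipschitz continuous in $L^1$. Here the coefficient $h$ of a linear term in the control cost ranges over a uniform neighborhood of a continuous function, and its increments are measured by $\|h\|_\infty+\|\Delta_\Gamma h\|_1$. Under the same condition, and for sufficiently regular parameters, the controls have bounded variation and their Tikhonov approximations converge in $L^1$ with the sharp order $1/2$. Nothing is assumed about the size or the shape of the switching set.

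**Keywords:** parametric optimal control, elliptic equation, singular control, Lipschitz stability, bounded variation, Dirichlet-to-Neumann map.

## 1. Introduction

Malanowski and Tröltzsch (2000) studied the $L^\infty$-Lipschitz stability of solutions to elliptic boundary control problems with amplitude constraints. They showed that coercivity of the second variation in the $L^2$-norm of the control is sufficient for it, and also necessary when the parameter contains linear perturbations of the cost. Qui and Wachsmuth (2019) connected this condition with full stability. The condition includes the strict Legendre–Clebsch inequality. It therefore excludes the basic problem of tracking a given state by a bounded control that costs nothing.

For such problems the natural second order condition is coercivity in a norm of the linearized state (Casas, 2012; see also Fuica and Jork, 2026). It yields stability of the optimal states. Estimates for the controls have required more. One either bounds the measure of the set where the switching function is small, which forces a bang-bang solution (Qui and Wachsmuth, 2018), or imposes a growth condition involving the $L^1$-norm of the control (Domínguez Corella, Jork and Veliov, 2022; Casas, Domínguez Corella and Jork, 2023). Similarly, rates for Tikhonov regularization have been derived from measure or source conditions (Wachsmuth and Wachsmuth, 2011; Pörner and Wachsmuth, 2018). Singular arcs are the obstacle: a rapidly oscillating variation on such an arc has a fixed $L^1$-norm and hardly changes the cost.

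We show that, for Neumann boundary control, none of these additional hypotheses is needed. Coercivity in the boundary norm of the state *characterizes* the $L^1$-Lipschitz stability of the controls, in the sense of Theorem 5.3. For regular parameters it also gives bounded variation, and a Tikhonov error of sharp order $1/2$ (Theorems 6.1 and 6.3). For boundary tracking without control cost, bounded variation holds at every stationary point (Corollary 6.2). In the plane this rules out infinitely many passages between the control bounds. To our knowledge, no Lipschitz estimate for controls with arbitrary singular arcs was available for these problems.

The proofs rest on one observation. The state equation and the adjoint equation each contain the Dirichlet-to-Neumann map, and the square of this map is the Laplace–Beltrami operator up to lower order terms. Hence the increment of the switching function solves a second order equation on the boundary. The increment of the control appears in it with the coefficient $\mathcal H_{yy}$, where $\mathcal H$ is the Hamiltonian. Positivity of this coefficient is the analogue of the strict condition of Kelley (1964) for singular arcs of ordinary differential equations.

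Once this equation is available, we use known techniques. The $L^1$-estimate adapts the argument of Brezis and Strauss (1973), based on the inequality of Kato (1972). Bounds on the variation for second order problems go back to Brezis and Kinderlehrer (1974); for optimal potentials see Buttazzo, Casado-Díaz and Maestre (2026). The Tikhonov estimate adapts the averaging of Kuznetsov (1976), as used for degenerate diffusion by Evje and Karlsen (2002). In the proof of necessity we move the reference control off the constraints, following Malanowski and Tröltzsch (2000). We then pass from stability to growth, as is done for tilt stability (Drusvyatskiy and Lewis, 2013).

Our setting is narrower than that of Malanowski and Tröltzsch (2000) in two respects. The domain and the nonlinearities are smooth, and the nonlinearities do not couple the control with the state.

Section 2 states the problem. Section 3 derives the boundary equation and the basic $L^1$-estimate. Sections 4 and 5 prove sufficiency and necessity. Section 6 treats bounded variation and regularization.

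## 2. Preliminaries

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with boundary $\Gamma$. Function spaces and integrals refer to $\Gamma$ unless $\Omega$ is indicated. We write $\|\cdot\|_t$ for the norm of $L^t$, $(\cdot,\cdot)$ for the inner product of $L^2$, and $\Delta_\Gamma$ for the Laplace–Beltrami operator. For a parameter $w=(h,e,f)$ consider the problem

$(O_w)$ Minimize
$$\int_\Omega\varphi(x,y)\,dx+\int_\Gamma[\psi(x,y)+ey+hu+j(u)]\,dS \tag{1}$$
subject to
$$-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_\nu y=b(x,y)+u+f\ \text{ on }\Gamma, \tag{2}$$
$$u\in\mathcal U^{ad}:=\{v\in L^\infty\mid q\le v\le r\ \text{a.e.}\}. \tag{3}$$

Here $q<r$ are real numbers. For $\tau\in[0,1]$, the problem $(O_w^\tau)$ is obtained by adding $\frac\tau2\|u\|_2^2$ to (1). Throughout we assume:

**(A1)** $\Gamma$ is of class $C^\infty$.

**(A2)** $\varphi\in C^\infty(\bar\Omega\times\mathbb R)$, $\psi,b\in C^\infty(\Gamma\times\mathbb R)$, and $b_y\le0$.

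**(A3)** $j$ is convex and continuous on $[q,r]$. We put $j=+\infty$ elsewhere.

The parameters belong to $W=L^\infty\times(L^\infty\cap H^1)\times L^\infty$. Their neighborhoods are defined by $\|w\|_\infty=\max\{\|h\|_\infty,\|e\|_\infty,\|f\|_\infty\}$. Their increments are measured by
$$|w|_*=\|h\|_\infty+\|\Delta_\Gamma h\|_1+\|e\|_{H^1}+\|f\|_2, \tag{4}$$
with $|w|_*=\infty$ if $h\notin H^2$.

Let $Eg$ solve $-\Delta y+y=0$ in $\Omega$, $y=g$ on $\Gamma$, and put $\Lambda g=\partial_\nu Eg$. Fix $N=4n$ and $N'=N/(N-1)$. The following facts are classical. See Taylor (1996) and Triebel (1978) for (a) and (b), and Casas (1993) for the last estimate in (c).

**LEMMA 2.1**

*(a) $\Lambda$ is a self-adjoint, positive definite, classical pseudodifferential operator of order one with principal symbol $|\xi|$. Hence $\Lambda^{-1}$ has order $-1$ and a kernel that is smooth off the diagonal, and*
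$$-\Delta_\Gamma=(\Lambda+B)\Lambda,\qquad B\text{ of order zero}. \tag{5}$$
*An operator of order $l$ maps the Bessel potential space $H^{k,t}$ into $H^{k-l,t}$ for $1<t<\infty$.*

*(b) $E$ is bounded from $H^k$ to $H^{k+1/2}(\Omega)$ for $k\ge0$, from $W^{1-1/t,t}$ to $W^{1,t}(\Omega)$ for $1<t<\infty$, and from $L^\infty$ to $L^\infty(\Omega)$. Its adjoint is $E^*\omega=-\partial_\nu D$, where $-\Delta D+D=\omega$ and $D|_\Gamma=0$. It is bounded from $H^k(\Omega)$ to $H^{k+1/2}$ for $k\ge0$, from $L^1(\Omega)$ to $L^1$, and from $L^\infty(\Omega)$ to $L^\infty$.*

*(c) If $a\in L^\infty$ and $a\le0$, then $\Lambda-a$ is an isomorphism $H^1\to L^2$ and $L^2\to H^{-1}$, with bounds depending only on $\|a\|_\infty$. Moreover, $\|(\Lambda-a)^{-1}g\|_\infty\le C\|g\|_N$ with $C$ independent of $a$.* ■

From now on the state $y$ and the adjoint state $p$ are identified with their traces. With the Hamiltonian $\mathcal H(x,y,p)=\psi(x,y)+p\,b(x,y)$, their equations read
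$$\Lambda y=b(\cdot,y)+u+f, \tag{6}$$
$$\Lambda p=\mathcal H_y(\cdot,y,p)+e+E^*\varphi_y(\cdot,Ey). \tag{7}$$
For $u\in\mathcal U^{ad}$ and $w\in W$ they have unique solutions, bounded in $L^\infty$ in terms of $\|w\|_\infty$ (Casas, 1993; Malanowski and Tröltzsch, 2000, Lemmas 2.2 and 2.3). Then $\Lambda y$ and $\Lambda p$ are bounded as well, so
$$\|y\|_{W^{1,N}}+\|p\|_{W^{1,N}}\le M \tag{8}$$
with $M$ depending only on a bound for $\|w\|_\infty$. In particular, $y$, $p$ and $Ey$ are bounded in $C^{3/4}$, and for them $L^2$-convergence implies uniform convergence.

We shall often compare two triples $(y_i,u_i,p_i)$, $i=1,2$, satisfying (3) and (6)–(8) with $e_i\in H^1$, $f_i\in L^2$. Put
$$z=y_1-y_2,\quad v=u_1-u_2,\quad \pi=p_1-p_2,$$
and let $\bar h,\bar e,\bar f$ be the corresponding differences of the parameters. Then
$$(\Lambda-a)z=v+\bar f, \tag{9}$$
$$(\Lambda-a_1)\pi=mz+E^*(c\,Ez)+\bar e, \tag{10}$$
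where $a_1=b_y(\cdot,y_1)$ and
$$a=\int_0^1 b_y(\cdot,y_2+tz)\,dt,\quad m=\int_0^1\mathcal H_{yy}(\cdot,y_2+tz,p_2)\,dt,\quad c=\int_0^1\varphi_{yy}(\cdot,Ey_2+tEz)\,dt .$$
By Lemma 2.1,
$$\begin{gathered}\|z\|_2\le C(\|v\|_{H^{-1}}+\|\bar f\|_2),\qquad \|v\|_{H^{-1}}\le C(\|z\|_2+\|\bar f\|_2),\\ \|\pi\|_{H^1}\le C(\|z\|_2+\|\bar e\|_2).\end{gathered}\tag{11}$$

Let $\mathcal F(u,w)$ be the value of (1) at the control $u$. It is weakly lower semicontinuous on $\mathcal U^{ad}\subset L^2$, by (11) and (A3). Let $u,\hat u$ be two controls for the same $w$, and put $z=y-\hat y$. Testing the equation for $\hat p$ with $z$ and using Taylor's formula, we get
$$\mathcal F(u,w)-\mathcal F(\hat u,w)=\int[j(u)-j(\hat u)+(\hat p+h)(u-\hat u)]\,dS+\tfrac12\hat Q(z)+O(\|z\|_\infty\|z\|_2^2), \tag{12}$$
where
$$\hat Q(z)=\int\mathcal H_{yy}(\cdot,\hat y,\hat p)z^2\,dS+\int_\Omega\varphi_{yy}(\cdot,E\hat y)(Ez)^2\,dx .$$
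Consequently, every local solution of $(O^\tau_w)$ is *stationary*, that is,
$$s:=-(p+h+\tau u)\in\partial j(u)\quad\text{a.e. on }\Gamma. \tag{13}$$

Let $\mathcal G=\{(u,s)\mid s\in\partial j(u)\}$. For $\alpha>0$ and $s\in\mathbb R$ define the least curvature of $j$ at slopes near $s$ by
$$\kappa_\alpha(s)=\inf\Big\{\frac{s_1-s_2}{u_1-u_2}\ \Big|\ (u_i,s_i)\in\mathcal G,\ |s_i-s|<\alpha,\ u_1\ne u_2\Big\}, \tag{14}$$
with $\inf\emptyset=\infty$. This function is upper semicontinuous in $s$ and nonincreasing in $\alpha$. The set of *singular slopes* is
$$Z=\{s\mid\kappa_\alpha(s)=0\text{ for all }\alpha>0\}.$$
For example, $Z=\{0\}$ if $j=0$, and $Z=\{-1,1\}$ if $j(u)=|u|$ and $q<0<r$. If $j$ is strongly convex, then $Z=\emptyset$.

**LEMMA 2.2** *The set $Z$ is closed. If $K\subset\mathbb R\setminus Z$ is compact, then $\inf_K\kappa_\alpha>0$ for small $\alpha$, and there is $L$ such that $|u_1-u_2|\le L|s_1-s_2|$ whenever $(u_i,s_i)\in\mathcal G$ and $s_2\in K$.*

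*Proof* If $|s'-s|<\alpha/2$, then $\kappa_{\alpha/2}(s')\ge\kappa_\alpha(s)$. This gives closedness and, by a finite covering, the lower bound. Take $L=\max\{1/\inf_K\kappa_\alpha,\ (r-q)/\alpha\}$. □

We say that a stationary point satisfies the *strict Kelley condition* with margin $\eta>0$ if

**(K$_\eta$)** $\quad\mathcal H_{yy}(x,y(x),p(x))\ge\eta$ for a.a. $x$ with $\operatorname{dist}(s(x),Z)\le\eta$.

## 3. A second order equation on the boundary

In this section we use the two triples and the notation of (9), (10).

**LEMMA 3.1** *We have $\pi\in H^2$ and*
$$-\Delta_\Gamma\pi=mv+R, \tag{15}$$
*where, for every $\varepsilon>0$,*
$$\|R\|_1\le\varepsilon\|v\|_1+C(\varepsilon,M)\,(\|z\|_2+\|\bar e\|_{H^1}+\|\bar f\|_2). \tag{16}$$

*Proof* The functions $a_1,m$ are bounded in $W^{1,N}$, and $c$ is bounded in $W^{1,N}(\Omega)$. Since $N>n$, such functions are multipliers of $L^2$ and $H^1$, hence of $H^{1/2}$. By Lemma 2.1(b),
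$$\|E^*(c\,Ez)\|_{H^1}\le C\|c\,Ez\|_{H^{1/2}(\Omega)}\le C\|z\|_2. \tag{17}$$
Thus (10) and (11) give
$$\Lambda\pi=mz+\varrho,\qquad\|\varrho\|_{H^1}\le C(\|z\|_2+\|\bar e\|_{H^1}).$$
Since $mz\in H^1$, we have $\pi\in H^2$.

Next we use a product rule, of the kind known for the fractional Laplacian (Córdoba and Córdoba, 2003). For smooth $m$ and $z$, the function $D=E(mz)-Em\,Ez$ vanishes on $\Gamma$ and satisfies
$$-\Delta D+D=\omega:=2\nabla Em\cdot\nabla Ez+Em\,Ez .$$
Taking the normal derivative, we obtain
$$\Lambda(mz)=m\Lambda z+z\Lambda m-E^*\omega. \tag{18}$$
By density, (18) holds in $L^1$ for $m\in W^{1,N}$ and $z\in H^1$. Now (5), (9) and (18) give (15) with
$$R=m(az+\bar f)+z\Lambda m-E^*\omega+B(mz)+(\Lambda+B)\varrho .$$
All terms except $E^*\omega$ are bounded in $L^1$ by $C(\|z\|_2+\|\bar e\|_{H^1}+\|\bar f\|_2)$. For the remaining one,
$$\|E^*\omega\|_1\le C\|Em\|_{W^{1,N}(\Omega)}\|Ez\|_{W^{1,N'}(\Omega)}\le C\|z\|_{W^{1/N,N'}} .$$
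Since $N/4>n-1$, we have $H^{1/4,N}\subset L^\infty$, and so $L^1\subset H^{-1/4,N'}$. Hence $\|z\|_{H^{3/4,N'}}\le C\|\Lambda z\|_1$. The embedding $H^{3/4,N'}\subset W^{1/N,N'}$ is compact, so Ehrling's lemma yields
$$\|z\|_{W^{1/N,N'}}\le\varepsilon\|\Lambda z\|_1+C_\varepsilon\|z\|_2. \tag{19}$$
Finally, $\|\Lambda z\|_1\le\|v\|_1+C(\|z\|_2+\|\bar f\|_2)$ by (9). □

Suppose now that $(u_i,s_i)\in\mathcal G$ a.e., $\|s_2\|_\infty\le M$, and
$$m(x)\ge\eta/2\quad\text{for a.a. }x\text{ with }\operatorname{dist}(s_2(x),Z)\le\eta. \tag{20}$$
At the other points $|v|\le L|s_1-s_2|$, by Lemma 2.2. Since $m$ is bounded, it follows that
$$\tfrac\eta2|v|\le m|v|+C|s_1-s_2|\quad\text{a.e. on }\Gamma. \tag{21}$$

**PROPOSITION 3.2** *Let $s_i=-(p_i+h_i+\tau u_i)\in\partial j(u_i)$ a.e., with the same $\tau\ge0$ for $i=1,2$. Suppose that $\bar h\in H^2$, $\|s_2\|_\infty\le M$, and (20) holds. Then*
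$$\|v\|_1\le C\big(\|z\|_2+\|\bar h\|_1+\|\Delta_\Gamma\bar h\|_1+\|\bar e\|_{H^1}+\|\bar f\|_2\big), \tag{22}$$
*where $C$ depends on $M$ and $\eta$, but not on $\tau$.*

*Proof* Put $\sigma=\pi+\bar h\in H^2$. We have $-\sigma=(s_1-s_2)+\tau v$ and $(s_1-s_2)v\ge0$. Therefore $\sigma v\le0$ and $|s_1-s_2|\le|\sigma|$.

Let $\varsigma=\operatorname{sgn}\sigma$ where $\sigma\ne0$, and $\varsigma=-\operatorname{sgn}v$ where $\sigma=0$. Then $\varsigma v=-|v|$. Testing $-\Delta_\Gamma\sigma$ with $\tanh(\sigma/\iota)$ and letting $\iota\downarrow0$ gives $(-\Delta_\Gamma\sigma,\operatorname{sgn}\sigma)\ge0$. Moreover, $\Delta_\Gamma\sigma=0$ a.e. on $\{\sigma=0\}$, because $\sigma\in H^2$. Hence $(-\Delta_\Gamma\sigma,\varsigma)\ge0$, and (15) gives
$$\int m|v|\,dS\le\|R\|_1+\|\Delta_\Gamma\bar h\|_1. \tag{23}$$
Integrate (21), use (23), and bound $\|\sigma\|_1$ by means of (11). Then (16) with $\varepsilon=\eta/4$ yields (22). □

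For the simplest tracking problem this already gives a global result.

**COROLLARY 3.3** *For $y_d\in H^1\cap L^\infty$, let $u(y_d)$ minimize $\frac12\|y-y_d\|_2^2+\int j(u)\,dS$ subject to $\Lambda y=u$ and (3). Then*
$$\|u(y_d')-u(y_d'')\|_1\le C\|y_d'-y_d''\|_{H^1},$$
*where $C$ depends only on $\Omega$.*

*Proof* Here $e=-y_d$, $m=1$, $\Lambda z=v$ and $\Lambda\pi=z+\bar e$. From $0\ge(\pi,v)=\|z\|_2^2+(\bar e,z)$ we get $\|z\|_2\le\|\bar e\|_2$. Apply (23) with $R=Bz+(\Lambda+B)\bar e$. □

## 4. Lipschitz stability: sufficiency

We fix a reference point:

**(A4)** $w_0=(h_0,e_0,f_0)\in W$, the function $h_0$ is continuous, and $(y_0,u_0,p_0)$ is a stationary point of $(O_{w_0})$.

The functions $s_0=-(p_0+h_0)$ and $m_0=\mathcal H_{yy}(\cdot,y_0,p_0)$ are continuous. Put
$$k_\alpha=\kappa_\alpha\circ s_0,\qquad\Gamma_0=s_0^{-1}(Z),\qquad\mathcal U_\rho=\{u\in\mathcal U^{ad}\mid\|u-u_0\|_{H^{-1}}\le\rho\}.$$
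Let $Q_0$ be the form in (12) at $(y_0,p_0)$, and let $z_v=(\Lambda-b_y(\cdot,y_0))^{-1}v$. The norms $\|z_v\|_2$ and $\|v\|_{H^{-1}}$ are equivalent. With the convention $\infty\cdot0=0$, our second order condition is

**(SC)** *(state coercivity)* There are $\alpha,\gamma>0$ such that
$$Q_0(z_v)+\int k_\alpha v^2\,dS\ge\gamma\|z_v\|_2^2\quad\text{for all }v\in L^2. \tag{24}$$

**REMARK 4.1** Let $j(u)=\mu u^2/2$ with $\mu\ge0$. Then $k_\alpha=\mu$ where $|p_0+h_0+\mu u_0|<\alpha$, and $k_\alpha=\infty$ elsewhere. So (24) is a condition on the subspace of variations vanishing where the constraints are strongly active.

For $\mu=0$ it is the subspace version of the condition of Casas (2012), with the boundary norm of the state. For $\mu>0$ the left side of (24) is also at least $\mu\|v\|_2^2-C\|z_v\|_2^2$. A convex combination of the two bounds shows that (SC) is then equivalent to condition (AC) of Malanowski and Tröltzsch (2000). ■

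We first examine $Q_0$ on rapidly oscillating variations.

**LEMMA 4.2** *Let $U\subset\Gamma$ be open. Let $v_i\in L^2$ vanish outside a fixed compact subset of $U$, and let $v_i\rightharpoonup0$ in $H^{-1}$. Then $z_i=z_{v_i}$ satisfies*
$$(\inf_Um_0)\|z_i\|_2^2-o(1)\le Q_0(z_i)\le(\sup_Um_0)\|z_i\|_2^2+o(1).$$

*Proof* We have $z_i\rightharpoonup0$ in $L^2$. By compactness, $Ez_i\to0$ in $L^2(\Omega)$ and
$$z_i-\Lambda^{-1}v_i=\Lambda^{-1}(b_y(\cdot,y_0)z_i)\to0\quad\text{in }L^2.$$
The kernel of $\Lambda^{-1}$ is smooth off the diagonal, so $\Lambda^{-1}v_i\to0$ in $L^2(\Gamma\setminus U)$. □

On a small neighborhood $U$ of any point, choose a smooth $\theta$ with $\frac12\le|\nabla\theta|\le2$. Choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $0<\|\chi\|_1\le2\|\chi\|_2^2$. Put $g_i=\chi\cos(i\theta)$ and $v_i=ig_i$ for $i=1,2,\dots$ Then
$$\begin{gathered}v_i\rightharpoonup0\text{ in }H^{-1},\qquad \tfrac14\|\chi\|_2-o(1)\le\|v_i\|_{H^{-1}}\le2\|\chi\|_2+o(1),\\ i^{-1}(g_i,v_i)\to\tfrac12\|\chi\|_2^2,\qquad i^{-2}\|\Delta_\Gamma g_i\|_1\le8\|\chi\|_2^2+o(1).\end{gathered}\tag{25}$$
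The second line is a direct computation, and the lower bound follows by testing $v_i$ with $g_i$. The weak convergence and the upper bound follow from
$$v_i=\operatorname{div}(X\sin i\theta)-\sin(i\theta)\operatorname{div}X,\qquad X=\chi\nabla\theta/|\nabla\theta|^2 .$$

**LEMMA 4.3** *If (SC) holds, then there is $\eta>0$ such that*
$$m_0(x)\ge2\eta\quad\text{whenever }\operatorname{dist}(s_0(x),Z)\le2\eta. \tag{26}$$

*Proof* Let $x_0\in\Gamma_0$. Since $s_0$ is continuous, $k_\alpha=0$ on all small neighborhoods $U$ of $x_0$. Inserting the sequence (25) into (24) and using Lemma 4.2, we get $\sup_Um_0\ge\gamma$. Thus $m_0\ge\gamma$ on $\Gamma_0$, and (26) follows by compactness. □

In the next two lemmas, $o(1)$ tends to zero with $\rho+\delta$, uniformly for $u\in\mathcal U_\rho$ and $\|w-w_0\|_\infty\le\delta$. By (8) and (11),
$$\|y-y_0\|_\infty+\|p-p_0\|_\infty=o(1).$$

**LEMMA 4.4** *Let (SC) hold and let $\rho,\delta$ be small. If $u_i\in\mathcal U_\rho$ is stationary for $(O_{w_i})$ and $\|w_i-w_0\|_\infty\le\delta$ for $i=1,2$, then*
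$$\tfrac\gamma2\|z\|_2^2\le-(\bar h,v)+C(\|\bar e\|_2^2+\|\bar f\|_2^2). \tag{27}$$

*Proof* We have $\|s_i-s_0\|_\infty<\alpha$. Hence, by (14),
$$\int k_\alpha v^2\,dS\le(s_1-s_2,v)=-(\pi,v)-(\bar h,v).$$
From (9) and (10),
$$(\pi,v)=\int mz^2\,dS+\int_\Omega c\,(Ez)^2dx+(\bar e,z)+((a_1-a)\pi,z)-(\pi,\bar f).$$
The differences $m-m_0$, $c-\varphi_{yy}(\cdot,Ey_0)$, $a_1-a$ and $a-b_y(\cdot,y_0)$ are uniformly $o(1)$. In particular, (9) gives $\|z-z_v\|_2\le o(1)\|z\|_2+C\|\bar f\|_2$. Using (11) and Young's inequality, we obtain, for any $\varepsilon>0$,
$$(\pi,v)\ge Q_0(z_v)-(\varepsilon+o(1))\|z\|_2^2-C_\varepsilon(\|\bar e\|_2^2+\|\bar f\|_2^2),$$
$$\|z_v\|_2^2\ge(1-\varepsilon-o(1))\|z\|_2^2-C_\varepsilon\|\bar f\|_2^2 .$$
Together with (24), these inequalities give (27). □

**LEMMA 4.5** *If (SC) holds and $\rho$ is small, then*
$$\mathcal F(u,w_0)\ge\mathcal F(u_0,w_0)+\tfrac\gamma4\|y-y_0\|_2^2\quad\text{for all }u\in\mathcal U_\rho .$$

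*Proof* Define
$$u_-(x)=\min\,(\partial j)^{-1}(s_0(x)-\alpha/2),\qquad u_+(x)=\max\,(\partial j)^{-1}(s_0(x)+\alpha/2).$$
Let $\tilde u$ be the pointwise projection of $u$ onto $[u_-,u_+]$, and put $v_1=\tilde u-u_0$, $v_2=u-\tilde u$. For a.a. $t\in(u_-,u_+)$ we have $(j'(t)-s_0)/(t-u_0)\ge k_\alpha$. Outside this interval, $j'(t)-s_0$ has the sign of $t-u_0$ and modulus at least $\alpha/2$. Integration in $t$ gives
$$j(u)-j(u_0)-s_0(u-u_0)\ge\tfrac12k_\alpha v_1^2+\tfrac\alpha2|v_2| .$$
The difference $z=y-y_0$ satisfies $\|z-z_{v_1}-z_{v_2}\|_2\le o(1)\|z\|_2$. Thus (12), (24) for $v_1$, and Young's inequality give
$$\mathcal F(u,w_0)-\mathcal F(u_0,w_0)\ge\tfrac\gamma4\|z\|_2^2+\tfrac\alpha2\|v_2\|_1-C\|z_{v_2}\|_2^2 .$$
The map $v\mapsto z_v$ is self-adjoint, so Lemma 2.1(c) yields
$$\|z_{v_2}\|_2^2\le C\|v_2\|_1\|v_2\|_N\le C\|v_2\|_1^{1+1/N}.$$
This proves the claim when $\|v_2\|_1\le c_0$, for some $c_0>0$ independent of $\rho$. If $\|v_2\|_1>c_0$, then (12) bounds the difference of the costs from below by $\alpha c_0/2-C\|z\|_2^2$. The claim again follows for small $\rho$. □

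**THEOREM 4.6** *Assume (A1)–(A4) and (SC). There are $\rho,\delta,\lambda,\eta>0$ with the following properties. For every $w\in W$ with $\|w-w_0\|_\infty\le\delta$ and every $\tau\in[0,\delta]$, problem $(O^\tau_w)$ has exactly one stationary control $u_w^\tau$ in $\mathcal U_\rho$. It is the unique minimizer of the cost on $\mathcal U_\rho$, and it satisfies (K$_\eta$). For any two such parameters,*
$$\|u^\tau_{w'}-u^\tau_{w''}\|_1+\|y^\tau_{w'}-y^\tau_{w''}\|_2+\|p^\tau_{w'}-p^\tau_{w''}\|_{H^1}\le\lambda\,|w'-w''|_* . \tag{28}$$

*Proof* A stationary control $u$ of $(O^\tau_w)$ is stationary for the unregularized problem with parameter $(h+\tau u,e,f)$. So, for small $\rho$ and $\delta$, Lemma 4.4 applies to any two stationary controls in $\mathcal U_\rho$, with $\bar h+\tau v$ in place of $\bar h$. By (11),
$$-(\bar h+\tau v,v)\le C\|\bar h\|_{H^1}(\|z\|_2+\|\bar f\|_2).$$
Also $\|\bar h\|_{H^1}^2\le\|\bar h\|_\infty(\|\bar h\|_1+\|\Delta_\Gamma\bar h\|_1)$. Hence $\|z\|_2\le C|w'-w''|_*$. With $w'=w''$ this proves uniqueness.

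For small $\rho$ and $\delta$, (26) implies both (K$_\eta$) and (20). Proposition 3.2 and (11) then give (28).

It remains to prove existence. Fix $\rho$ as above and as in Lemma 4.5. The cost of $(O_w^\tau)$ attains its minimum on the weakly compact set $\mathcal U_\rho$, and it differs from $\mathcal F(\cdot,w_0)$ by at most $C\delta$. By Lemma 4.5 and (11),
$$\mathcal F(u,w_0)\ge\mathcal F(u_0,w_0)+c_1\rho^2\quad\text{if }\|u-u_0\|_{H^{-1}}=\rho,$$
with $c_1>0$. After decreasing $\delta$, every minimizer satisfies $\|u-u_0\|_{H^{-1}}<\rho$. It is therefore stationary. □

## 5. Lipschitz stability: necessity

For the converse we vary only $h$, and we write $\mathcal F(u,h)$ for the cost. We assume:

**(LC)** There are $\rho,\delta,\lambda>0$ such that, for every $h\in L^\infty$ with $\|h-h_0\|_\infty\le\delta$, problem $(O_{(h,e_0,f_0)})$ has exactly one stationary control $u_h$ in $\mathcal U_\rho$. This control minimizes the cost on $\mathcal U_\rho$, and
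$$\|u_{h'}-u_{h''}\|_1\le\lambda\big(\|h'-h''\|_\infty+\|\Delta_\Gamma(h'-h'')\|_1\big)\quad\text{whenever }h'-h''\in C^\infty .$$

We first move the reference control to points where $j$ has almost its least curvature. Let $\mathcal D$ be the set of points of $(q,r)$ at which $j$ has a second order Taylor expansion. By convexity, $\mathcal D$ has full measure.

**LEMMA 5.1** *For every $\varepsilon>0$ there is $\alpha\in(0,\varepsilon)$ with the following property. If $(u,s)\in\mathcal G$, $\kappa_\alpha(s)<\infty$ and $\vartheta>0$, then some $t\in\mathcal D$ satisfies*
$$|t-u|<\varepsilon,\qquad|j'(t)-s|<\varepsilon,\qquad j''(t)<\kappa_\alpha(s)+\vartheta. \tag{29}$$

*Proof* The derivative of the bounded monotone map $(\partial j)^{-1}$ is a finite measure on $\mathbb R$. Its atoms correspond to the intervals on which $j$ is affine. Call an atom large if its mass is at least $\varepsilon/4$. Choose $\alpha<\varepsilon$ so that every open interval of length $2\alpha$ contains at most one large atom, and has measure less than $\varepsilon/2$ once that atom is removed. Put $I=(s-\alpha,s+\alpha)$.

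Suppose $I$ contains a large atom $s^*$. Then $u$ lies within $\varepsilon/2$ of the interval $(\partial j)^{-1}(s^*)$. A suitable interior point $t$ of that interval satisfies (29), with $j''(t)=0$.

Otherwise, choose a pair in (14) with $u_1<u_2$ and quotient less than $\kappa_\alpha(s)+\vartheta$. Since $\int_{u_1}^{u_2}j''\,dt\le s_2-s_1$, some $t\in\mathcal D\cap(u_1,u_2)$ satisfies the last inequality in (29). Moreover $j'(t)\in I$, so $|t-u|<\varepsilon/2$. □

For $g\in C^\infty$ put $\Theta(g)=\|g\|_\infty(\|g\|_\infty+\|\Delta_\Gamma g\|_1)$.

**LEMMA 5.2** *Let (LC) hold. For every $\omega>0$ there is $\alpha>0$ such that*
$$(g,v)^2\le2\lambda\,\Theta(g)\Big[Q_0(z_v)+\int k_\alpha v^2\,dS+\omega\|z_v\|_2^2\Big] \tag{30}$$
*for all $g\in C^\infty$ and all $v\in L^2$ with $\int k_\alpha v^2\,dS<\infty$.*

*Proof* Take a small $\varepsilon$, the corresponding $\alpha$ from Lemma 5.1, and any $\vartheta>0$. Choose a sequence $t_l\in\mathcal D$ whose triples $(t_l,j'(t_l),j''(t_l))$ are dense among all such triples with $t\in\mathcal D$.

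On $A=\{k_\alpha<\infty\}$, let $\hat u(x)$ be the first $t_l$ satisfying (29) for $(u_0(x),s_0(x))$, and let $\hat s=j'(\hat u)$. Outside $A$ put $\hat u=u_0$ and $\hat s=s_0$. These functions are measurable. Let $\hat y,\hat p$ solve (6), (7) with $\hat u,e_0,f_0$, and set $\hat h=-\hat s-\hat p$. Then $\hat u$ is stationary for $\hat h$.

As $\varepsilon\to0$, the functions $\hat u,\hat y,\hat p,\hat h$ converge to $u_0,y_0,p_0,h_0$ in $L^\infty$, uniformly in $\vartheta$. We can therefore fix $\varepsilon$ so that $\|\hat h-h_0\|_\infty<\delta$, $\|\hat u-u_0\|_{H^{-1}}<\rho$, and
$$|\hat Q(\hat z_v)-Q_0(z_v)|\le\omega\|z_v\|_2^2,\qquad\hat z_v:=(\Lambda-b_y(\cdot,\hat y))^{-1}v .$$
By (LC), $\hat u=u_{\hat h}$.

Let $v$ be bounded and vanish outside a subset of $A$ on which $\hat u$ takes finitely many values. For small $t>0$ we have $u:=\hat u+tv\in\mathcal U_\rho$. Put $u_t=u_{\hat h-tg}$. The optimality of $u_t$ and of $\hat u$ gives
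$$\mathcal F(u,\hat h)-t(g,u)\ge\mathcal F(u_t,\hat h)-t(g,u_t)\ge\mathcal F(\hat u,\hat h)-t(g,u_t).$$
Using the Lipschitz estimate in (LC), we obtain
$$\mathcal F(u,\hat h)-\mathcal F(\hat u,\hat h)\ge t^2(g,v)-t(g,u_t-\hat u)\ge t^2[(g,v)-\lambda\Theta(g)] .$$
By (12), the left side equals $\frac{t^2}2[\hat Q(\hat z_v)+\int_A j''(\hat u)v^2\,dS]+o(t^2)$. Consequently,
$$Q_0(z_v)+\omega\|z_v\|_2^2+\int(k_\alpha+\vartheta)v^2\,dS\ge2(g,v)-2\lambda\Theta(g).$$
By truncation, this extends to all $v\in L^2$ with $\int k_\alpha v^2\,dS<\infty$. Let $\vartheta\to0$. Replacing $g$ by its real multiples and maximizing the right side gives (30). □

We can now state the main result.

**THEOREM 5.3** *Under (A1)–(A4), conditions (SC) and (LC) are equivalent. Either of them implies all assertions of Theorem 4.6.*

*Proof* By Theorem 4.6, it suffices to derive (SC) from (LC).

We first show that $m_0>0$ on $\Gamma_0$. Let $x_0\in\Gamma_0$ and $\omega>0$, and take $\alpha$ from Lemma 5.2. Then $k_\alpha=0$ on all small neighborhoods $U$ of $x_0$. Insert the functions $g_i,v_i$ of (25) into (30). This gives
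$$\liminf_i\,[Q_0(z_{v_i})+\omega\|z_{v_i}\|_2^2]\ge\frac{\|\chi\|_2^2}{64\lambda}.$$
By (25), $\limsup\|z_{v_i}\|_2^2\le C_0\|\chi\|_2^2$, with $C_0$ independent of $U$ and $\omega$. Lemma 4.2 now gives $\sup_Um_0+\omega\ge c_2:=(64\lambda C_0)^{-1}$. Shrinking $U$ and then letting $\omega\to0$, we get $m_0(x_0)\ge c_2$.

Suppose that (SC) fails. Then there are $v_i\in L^2$ such that $z_i=z_{v_i}$ satisfies
$$\|z_i\|_2=1,\qquad Q_0(z_i)+\int k_{1/i}v_i^2\,dS<1/i .$$
For fixed $\omega$ we have $k_\alpha\le k_{1/i}$ for large $i$. So (30) gives $\limsup(g,v_i)^2\le2\lambda\Theta(g)\omega$. Since $\omega$ is arbitrary and $v_i$ is bounded in $H^{-1}$, it follows that $v_i\rightharpoonup0$ in $H^{-1}$.

Let $U=\{m_0>c_2/2\}$, and let $\chi\in C_c^\infty(U)$ equal one near $\Gamma_0$. By Lemma 2.2, $k_{1/i}$ has a fixed positive lower bound on $\operatorname{supp}(1-\chi)$ for large $i$. The integrals $\int k_{1/i}v_i^2\,dS$ are bounded, so $(1-\chi)v_i$ is bounded in $L^2$. Hence it converges to zero strongly in $H^{-1}$. Therefore $\|z_{\chi v_i}\|_2\to1$, and Lemma 4.2 yields
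$$Q_0(z_i)=Q_0(z_{\chi v_i})+o(1)\ge c_2/2-o(1).$$
This contradicts $Q_0(z_i)<1/i$. □

**REMARK 5.4** The role of boundary observation is visible in (26). Suppose $\psi$ and $b$ are affine in $y$. Then $m_0=0$, so (LC) fails whenever $\Gamma_0\ne\emptyset$, whatever the distributed cost $\varphi$. This does not exclude stability under a narrower class of perturbations, since (LC) concerns every $h$ in an $L^\infty$-ball. ■

## 6. Bounded variation and Tikhonov regularization

In this section the parameter is fixed and satisfies
$$\|w\|_\infty+\|h\|_{H^3}+\|e\|_{H^2}+\|f\|_{H^1}\le M_1. \tag{31}$$

We compare a stationary point with its translates. Let $\Pi$ be the nearest point projection onto $\Gamma$. For small $\xi\in\mathbb R^n$, the map $\Phi_\xi(x)=\Pi(x+\xi)$ is a diffeomorphism of $\Gamma$. Put $T_\xi g=g\circ\Phi_\xi$. For $k=0,1,2$,
$$\|T_\xi g-g\|_{H^k}+\|\Lambda T_\xi g-T_\xi\Lambda g\|_{H^k}\le C|\xi|\,\|g\|_{H^{k+1}}. \tag{32}$$
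Indeed, $\frac d{dt}T_{t\xi}=T_{t\xi}X_t$, where the vector fields $X_t$ are $O(|\xi|)$ in every $C^l$. Hence
$$\tfrac d{dt}(T_{t\xi}\Lambda T_{t\xi}^{-1})=T_{t\xi}[X_t,\Lambda]T_{t\xi}^{-1}.$$
The commutator $[X_t,\Lambda]$ has order one, and integration over $t\in[0,1]$ gives (32).

**THEOREM 6.1** *Assume (A1)–(A3) and (31). Let $\tau\in[0,1]$, and let $u$ be a stationary control of $(O_w^\tau)$ satisfying (K$_\eta$). Then $u\in BV(\Gamma)$ and, for small $\xi$,*
$$\|T_\xi u-u\|_1\le C|\xi|,\qquad\|u\|_{BV}\le C. \tag{33}$$
*The constant and the admissible size of $\xi$ depend on $M_1$ and $\eta$, but not on $\tau$ or $u$. In particular, (33) holds for the solutions of Theorem 4.6 whenever (31) holds.*

*Proof* Write $T=T_\xi$ and $\mathcal E(y)=E^*\varphi_y(\cdot,Ey)$. The function $Ey$ is bounded in $H^{3/2}(\Omega)\cap W^{1,N}(\Omega)$. The chain rule and the multiplier property used in (17) bound $\varphi_y(\cdot,Ey)$ in $H^{3/2}(\Omega)$. Hence $\|\mathcal E(y)\|_{H^2}\le C$, and (7) gives $\|p\|_{H^2}\le C$.

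The triple $(Ty,Tu,Tp)$ satisfies (6), (7) with data $e^\xi,f^\xi$, where
$$f^\xi-f=(\Lambda T-T\Lambda)y+[b(\Phi_\xi,Ty)-b(\cdot,Ty)]+(Tf-f),$$
$$\begin{aligned}e^\xi-e={}&(\Lambda T-T\Lambda)p+[\mathcal H_y(\Phi_\xi,Ty,Tp)-\mathcal H_y(\cdot,Ty,Tp)]+(Te-e)\\&+[T\mathcal E(y)-\mathcal E(y)]+[\mathcal E(y)-\mathcal E(Ty)].\end{aligned}$$
Use (A2) and (32), and estimate the last bracket by (17). We obtain
$$\|Ty-y\|_2+\|Th-h\|_{H^2}+\|e^\xi-e\|_{H^1}+\|f^\xi-f\|_2\le C|\xi|. \tag{34}$$
Moreover, $-(Tp+Th+\tau Tu)\in\partial j(Tu)$ a.e.

Take the translate as the first triple and $(y,u,p)$ as the second. Since $\|Ty-y\|_\infty\le C|\xi|^{3/4}$, condition (K$_\eta$) implies (20) for small $\xi$. Proposition 3.2 and (34) give the first estimate in (33).

Finally, let $\xi$ tend to zero along the coordinate axes of $\mathbb R^n$. The difference quotients are bounded in $L^1$ and converge, as distributions, to the components of the tangential gradient of $u$. These are therefore bounded measures. □

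No coercivity was used in this proof. For tracking problems the Kelley condition is automatic.

**COROLLARY 6.2** *Assume (A1), (A2) and (31). Let $j=0$, $h=0$ and $\psi_{yy}>0$. Then there is $\tau_0>0$ such that all stationary controls of $(O^\tau_w)$, $0\le\tau\le\tau_0$, lie in one bounded subset of $BV(\Gamma)$. If such a control is bang-bang, the set $\{u=q\}$ has finite perimeter. If $n=2$, each of these controls has a representative that passes between the values $q$ and $r$ only finitely many times.*

*Proof* Here $Z=\{0\}$. Where $|s|\le\eta$, we have $|p|\le\eta+C\tau$. So $\mathcal H_{yy}=\psi_{yy}+p\,b_{yy}\ge\eta$ there, if $\eta$ and $\tau$ are small. Theorem 6.1 applies, and the last two assertions follow from the bound on the variation. □

**THEOREM 6.3** *Assume (A1)–(A4) and (SC). Let $w$ satisfy (31) and $\|w-w_0\|_\infty\le\delta$. Then the solutions of Theorem 4.6 satisfy*
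$$\|u_w^\tau-u_w^0\|_1\le C\tau^{1/2},\qquad\|y_w^\tau-y_w^0\|_2\le C\tau^{3/4}\qquad(0\le\tau\le\delta). \tag{35}$$

*Proof* It suffices to consider small $\tau>0$. Let $0\le\tau'<\tau$, and let $(y,u,p)$ and $(y',u',p')$ be the solutions for $\tau$ and $\tau'$. Lemma 4.4, with $\bar h=\tau u-\tau'u'$, gives
$$\|y-y'\|_2^2\le C\tau\|u-u'\|_1\le C\tau. \tag{36}$$

Now let $\tau'>0$ and $\mu=\tau-\tau'$. The constants below do not depend on $\tau'$. The function $P=(\partial j+\tau'\mathrm{id})^{-1}$ is nondecreasing and Lipschitz continuous, and (13) reads
$$u=P(\zeta),\quad\zeta=-(p+h)-\mu u,\qquad u'=P(\zeta'),\quad\zeta'=-(p'+h).$$
Since $\zeta+\mu P(\zeta)=-(p+h)$, both $\zeta$ and $u$ are nondecreasing Lipschitz functions of $-(p+h)$. Thus they belong to $H^1$, and
$$\nabla\zeta\cdot\nabla u\ge0\ \text{ a.e.},\qquad\|\nabla u\|_1\le C, \tag{37}$$
where the last bound comes from Theorem 6.1.

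Let $|\xi|\le\ell:=\sqrt\tau$, and put
$$v_\xi=T_\xi u'-u,\qquad\sigma_\xi=T_\xi(p'+h)-(p+h),\qquad d_\xi=\zeta-T_\xi\zeta'=\sigma_\xi-\mu u .$$
Monotonicity of $P$ gives $v_\xi\operatorname{sgn}d_\xi=-|v_\xi|$. Apply Lemma 3.1 to the translate of $(y',u',p')$ and to $(y,u,p)$. By (11), (34) and (36),
$$-\Delta_\Gamma\sigma_\xi=m_\xi v_\xi+R_\xi,\qquad\|R_\xi\|_1\le\tfrac\eta4\|v_\xi\|_1+C\ell,\qquad\|\sigma_\xi\|_1\le C\ell. \tag{38}$$
For small $\tau$, (20) holds for $m_\xi$, by (K$_\eta$) and (36). Also $|T_\xi s'-s|\le|\sigma_\xi|+C\tau$. Hence (21) gives
$$\tfrac\eta2\|v_\xi\|_1\le\int m_\xi|v_\xi|\,dS+C\ell. \tag{39}$$

Let $S(t)=\tanh(t/\iota)$ with $\iota>0$. Test (38) with $S(d_\xi)$. Since $\sigma_\xi=d_\xi+\mu u$ and $S'\ge0$, we get
$$\int S(d_\xi)(m_\xi v_\xi+R_\xi)\,dS\ge\mu\int\nabla[S(d_\xi)]\cdot\nabla u\,dS. \tag{40}$$
We average (40) in $\xi$ against a standard mollifier $\phi_\ell$ of radius $\ell$ on $\mathbb R^n$. The average of $S(d_\xi(x))$ equals $\Psi(x,\zeta(x))$, where
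$$\Psi(x,t)=\int_{\mathbb R^n}\phi_\ell(x'-x)\,S\big(t-\zeta'(\Pi x')\big)\,dx' .$$
We have $\partial_t\Psi\ge0$ and $|\nabla_x\Psi|\le C/\ell$, independently of $\iota$. By (37), the averaged right side of (40) is at least $-C\tau/\ell=-C\ell$. Letting $\iota\downarrow0$, we obtain
$$\int_{\mathbb R^n}\phi_\ell(\xi)\int m_\xi|v_\xi|\,dS\,d\xi\le\int_{\mathbb R^n}\phi_\ell(\xi)\|R_\xi\|_1\,d\xi+C\ell .$$
With (38) and (39), this gives $\int_{\mathbb R^n}\phi_\ell(\xi)\|v_\xi\|_1\,d\xi\le C\ell$. By (33), $\|u-u'\|_1\le\|v_\xi\|_1+C\ell$. Therefore $\|u-u'\|_1\le C\sqrt\tau$.

As $\tau'\to0$, (36) and (11) show that $u'\to u_w^0$ in $H^{-1}$, hence weakly in $L^2$. Weak lower semicontinuity of the $L^1$-norm gives the first estimate in (35). The second follows from it and from (36) with $\tau'=0$. □

**EXAMPLE 6.4** The exponent $1/2$ in (35) and the $L^1$-norm in (28) cannot be improved.

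Let $\Omega$ be the unit disc, with arc length $x\in(-\pi,\pi]$ on $\Gamma$. Take $\varphi=0$, $b=0$, $j=0$, $h=e=0$, $\psi=y^2/2$ and $[q,r]=[-1,1]$. Put
$$p_0=\tfrac12\sin^2x,\quad u_0=-1\quad\text{on }(0,\pi),\qquad p_0=u_0=0\quad\text{elsewhere},$$
and set $y_0=\Lambda p_0$, $f=\Lambda^2p_0-u_0$. By (5),
$$f=-(p_0''+u_0)-B\Lambda p_0\in H^1,$$
because $p_0\in H^2$ and the jumps of $p_0''$ and $u_0$ cancel. The problem is strictly convex, $(y_0,u_0,p_0)$ is its solution, and (SC) holds with $\gamma=1$. The control consists of a bang arc and a singular arc.

Rotating $f$ by a small angle $t>0$ changes it by $O(t)$ in $L^2$. The solution rotates with it and changes by $(2t)^{1/d}$ in $L^d$. So (28) fails in every $L^d$ with $d>1$.

Next let $D=\|u^\tau-u_0\|_1$. We have $-(p^\tau-p_0)''=(u^\tau-u_0)+B(y^\tau-y_0)$. Since $L^1\subset H^{-1}$ on a curve, it follows that $\|(p^\tau-p_0)'\|_\infty\le C_1D$. The control $u^\tau$ is the projection of $-p^\tau/\tau$ onto $[-1,1]$, so
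$$|(u^\tau)'(x)|\le(|x|+C_1D)/\tau .$$
Suppose $C_1D\le\frac34\sqrt\tau$. Then the oscillation of $u^\tau$ on $|x|\le\sqrt\tau/4$ is at most $1/2$. Since $u_0$ jumps by one at $x=0$, this forces $D\ge\sqrt\tau/8$. In either case,
$$D\ge\min\Big\{\frac18,\frac3{4C_1}\Big\}\sqrt\tau .$$
■
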